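\documentclass{article}
\usepackage[round]{natbib}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Pn}{\hat P_n}
\newcommand{\Qn}{\hat Q_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}

\title{Optimally Robust Instrumental Variable Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

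\begin{document}
\maketitle

\begin{abstract}
\noindent
Instrumental variable (IV) regression, like other models defined by conditional moment restrictions, has a classical efficiency theory for clean samples. We determine what replaces it when an adversary who has seen the sample may move every observation within an optimal transport budget and replace a fraction of the observations. For finite-dimensional parameters we find the local minimax length of an equal-tailed confidence interval, including its exact constant, and we give a kernel estimator that attains it. The result holds for all vanishing budgets and needs no smoothness of the data distribution. It reduces to Chamberlain's bound on clean data, and it shows that the weighting of the Sinkhorn Method of Moments is exactly optimal when transport dominates sampling noise. For nonparametric IV regression with a known first stage, a similar formula gives the finite-sample minimax error for linear functionals up to constants, on any compact metric data space. For an unknown, mildly ill-posed first stage we find the minimax rate. The ability to move the instruments costs exactly one additional degree of ill-posedness in its transport term.
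\end{abstract}

\section{Introduction}
Instrumental variable regression recovers the effect of a treatment $T$ on an outcome $Y$ in the presence of unobserved confounding. It relies on an instrument $Z$ given which the structural residual has mean zero, which is a conditional moment restriction (CMR). Any function $h(Z)$ turns the restriction into an estimating equation, so the central statistical question is which instrument function to use. For clean samples the answer is due to \citet{chamberlain}, and modern estimators are designed to reach his efficiency bound \citep{ai,bennett}.

Recorded data are often not clean. Every observation may be slightly wrong, a few may be arbitrary, and the errors may be chosen to do harm. \citet{kremer} argued that an IV estimator should therefore account for how the moment function varies near each data point. Their Sinkhorn Method of Moments (SMM) is derived from optimal transport and penalizes the data gradient of the estimating equation. \citet{schennach} arrived at a related weighting for unconditional moments. The evidence for the robustness of SMM is experimental, and its theory concerns clean samples. This leaves the basic questions open. How accurately can any method estimate a causal effect from corrupted data? Which instrument function achieves this accuracy? Is a gradient penalty the right tool?

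We answer these questions. Suppose that the adversary moves the $n$ observations by $\rho$ in $p$-th mean and then replaces a fraction $\eps$ of them. If we allow probability $\alpha$ in each tail, the smallest achievable error is asymptotically
\begin{equation*}
\inf_h\Big\{\frac{u_\alpha}{\sqrt n}\,\|\varphi_h\|_2+\rho\,\|\nabla\varphi_h\|_q+\eps\,(\sup\varphi_h-\inf\varphi_h)\Big\}.
\end{equation*}
Here $\varphi_h$ is, up to sign, the influence function of the estimator with instrument function $h$, $u_\alpha$ is the upper normal quantile, and $1/p+1/q=1$. Each term is familiar as the error of a fixed smooth estimator. We prove that no estimator of any kind improves on the infimum of their sum, and that this infimum can be attained from the corrupted sample alone.

\paragraph{Our contributions}
\begin{itemize}
\item We prove the exact efficiency bound for CMR models under adversarial transport and replacement, and construct a kernel estimator that attains it (Theorem~\ref{th:main}). The instruments may be corrupted too, and the budgets may be much larger than $n^{-1/2}$.
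\item We show that the SMM weighting attains the bound when transport dominates (Corollary~\ref{cor:smm}). We also show that the bound can be arbitrarily larger than the sum of the best clean-data error and the best infinite-sample error.
\item For nonparametric IV regression with a known first stage, we characterize the minimax error for linear functionals at every sample size (Theorem~\ref{th:functional}). The first stage, the symmetric convex function class and the metric on the data are arbitrary, and the constants depend only on $p$.
\item For an unknown, mildly ill-posed first stage, we determine the minimax $L^2$ rate and attain it without knowing the budgets (Theorem~\ref{th:rate}).
\end{itemize}
We set up the problem in Section~\ref{sec:setup}. Section~\ref{sec:bound} treats finite-dimensional parameters, Section~\ref{sec:np} treats nonparametric models, and Section~\ref{sec:related} compares the results with earlier work. All proofs are in Appendix~\ref{app}.

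\section{CMR Estimation from Corrupted Data}\label{sec:setup}
Write $X=(T,Y)\in\cX\subset\R^{d_x}$ and $\xi=(X,Z)\in\Xi=\cX\times\R^{d_z}$. Given $\Theta\subset\R^{d_\theta}$ and a moment function $\psi:\cX\times\Theta\to\R^m$, the model $\cM$ consists of all pairs $(P,\theta)$ with
\begin{equation}\label{eq:cmr}
E_P[\psi(X;\theta)\mid Z]=0\quad\text{almost surely}.
\end{equation}
IV regression is the case $\psi=y-f(t;\theta)$. The target is $\chi=c^T\theta$ for a fixed vector $c\neq0$.

\paragraph{Attacks}
Some coordinates of $\xi$ are declared \emph{movable}. The symbol $\nabla$ denotes the gradient in $\xi$ with the entries of the other coordinates set to zero. Fix $p\in(1,\infty]$ and let $q$ be its conjugate exponent.

\begin{definition}[Attack]\label{def:attack}
Let $\xi_1,\dots,\xi_n$ be independent draws from $P$. A $(\rho,\eps)$-attack first changes their movable coordinates, producing points $\xi_i'\in\Xi$ with
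\[
\Big(\frac1n\sum_{i=1}^n|\xi_i'-\xi_i|^p\Big)^{1/p}\le\rho,
\]
where the left side is a maximum if $p=\infty$. It then replaces at most $\eps n$ of these points by arbitrary points of $\Xi$. The attack may be randomized and may depend on the whole sample, on $(P,\theta)$ and on the estimator.
\end{definition}
We write $\Pn$ for the empirical law of the clean sample and $\Qn$ for that of the observed sample. The weighted quadratic cost of \citet{kremer} is the case $p=2$ after rescaling the coordinates. An infinite weight corresponds to a coordinate that cannot be moved.

\paragraph{Accuracy}
We use the overshoot and undershoot criterion of \citet{huber}. Fix $\alpha\in(0,1/2)$ and let $u_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. For an estimator $\hat\chi$ and a class $\mathcal P$ of models, let $r_n(\hat\chi;\mathcal P)$ be the infimum of all $r\ge0$ such that
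\[
\Pr(\hat\chi-\chi>r)\le\alpha\quad\text{and}\quad\Pr(\hat\chi-\chi<-r)\le\alpha
\]
for every member of $\mathcal P$ and every $(\rho,\eps)$-attack. The minimax error
\[
R_n(\mathcal P)=\inf_{\hat\chi}r_n(\hat\chi;\mathcal P)
\]
is the half-length of the shortest fixed-length confidence interval that misses with probability at most $\alpha$ on each side.

\section{The Robust Efficiency Bound}\label{sec:bound}
Let $\cH$ be the direct sum of $m$ copies of the reproducing kernel Hilbert space of a fixed Gaussian kernel on $\R^{d_z}$. For $h\in\cH$ put $\varphi_{h,\theta}(\xi)=h(z)^T\psi(x;\theta)$, and define
\begin{align*}
N(h;P,\theta)&=\frac{u_\alpha}{\sqrt n}\|\varphi_{h,\theta}\|_{L^2(P)}+\rho\,\|\nabla\varphi_{h,\theta}\|_{L^q(P)}+\eps\osc\varphi_{h,\theta},\\
G(P,\theta)h&=E_P[J_\theta\psi(X;\theta)^Th(Z)]\in\R^{d_\theta}.
\end{align*}
Here $\osc\varphi=\sup_\Xi\varphi-\inf_\Xi\varphi$ and $J_\theta$ is the Jacobian in $\theta$. Fix a reference point $(P_0,\theta_0)\in\cM$ and abbreviate $E=E_{P_0}$, $\varphi_h=\varphi_{h,\theta_0}$ and $G=G(P_0,\theta_0)$. The \emph{robust efficiency bound} is
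\begin{equation}\label{eq:bound}
B_n=\inf\{N(h;P_0,\theta_0):\ h\in\cH,\ Gh=c\}.
\end{equation}
It does not depend on the kernel. By Lemma~\ref{lem:dual}, the infimum is unchanged if $h$ ranges over the space $C_b^1$ of bounded functions with bounded continuous gradient.

To attain the bound we solve a regularized sample version of \eqref{eq:bound}. Let $\Psi(\xi;\theta)\in\cH$ represent the functional $h\mapsto\varphi_{h,\theta}(\xi)$, and set
\[
\tau_n=n^{-1/2}+\rho+\eps,\qquad \lambda_n=1/\log(e+1/\tau_n).
\]

\begin{definition}[Estimator]\label{def:est}
Let $\tilde\theta$ minimize $\|E_{\Qn}[\Psi(\xi;\theta)]\|_\cH$ over $\Theta$, and put $\hat G=G(\Qn,\tilde\theta)$. Define
\begin{align}
\hat h&=\argmin_{h\in\cH}\ \tau_n^{-1}N(h;\Qn,\tilde\theta)+\lambda_n^{-1}|\hat Gh-c|+\lambda_n\|h\|_\cH^2,\label{eq:hhat}\\
\hat\chi&=c^T\tilde\theta-E_{\Qn}[\hat h(Z)^T\psi(X;\tilde\theta)].\label{eq:onestep}
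\end{align}
\end{definition}
The pilot $\tilde\theta$ is the maximum moment restriction estimator of \citet{zhang}. Problem \eqref{eq:hhat} is strongly convex, which keeps $\hat h$ close to a deterministic function under every attack. This stability takes the place of sample splitting, which fails here because the adversary can make the folds dependent.

\subsection{Optimality}
\begin{assumption}[Moment function]\label{as:smooth}
The sets $\cX$ and $\Theta$ are compact and convex, and $\psi$ is twice continuously differentiable on a neighborhood of $\cX\times\Theta$.
\end{assumption}
This restricts only the known function $\psi$ and its domain.

\begin{assumption}[Identification]\label{as:id}
The parameter $\theta_0$ lies in the interior of $\Theta$ and is the only solution of \eqref{eq:cmr} under $P_0$. If $E[J_\theta\psi(X;\theta_0)\mid Z]\delta=0$ almost surely, then $\delta=0$.
\end{assumption}
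These are the usual global and local identification conditions. No nonzero finite signed measure annihilates all translates of a Gaussian, so the second condition makes $G$ surjective.

\begin{assumption}[Non-degeneracy]\label{as:nondeg}
$P_0(X\in\partial\cX)=0$, and the $m\times m$ matrices $E[\psi\psi^T]$ and $E[(\nabla\psi)^T\nabla\psi]$ are non-singular at $\theta_0$.
\end{assumption}
In IV regression with a scalar movable outcome, the matrix conditions say only that the residual is not identically zero. We do not assume that $P_0$ has a density, or that any conditional expectation is continuous in $z$.

Let $d_{\mathrm{BL}}$ be the bounded Lipschitz metric, which metrizes weak convergence. Define the neighborhoods
\[
\cM_\eta=\{(P,\theta)\in\cM:\ d_{\mathrm{BL}}(P,P_0)+|\theta-\theta_0|\le\eta\}.
\]

\begin{theorem}[Efficiency bound]\label{th:main}
Let Assumptions~\ref{as:smooth}--\ref{as:nondeg} hold, and let $\rho=\rho_n$ and $\eps=\eps_n$ be any non-negative sequences tending to zero.
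\begin{enumerate}
\item[(i)] For every fixed $\eta>0$, we have $R_n(\cM_\eta)\ge B_n-o(\tau_n)$.
\item[(ii)] For every sequence $\eta_n\to0$, the estimator of Definition~\ref{def:est} satisfies $r_n(\hat\chi;\cM_{\eta_n})\le B_n+o(\tau_n)$.
\end{enumerate}
Consequently, whenever $\eta_n\to0$ slowly enough,
\[
R_n(\cM_{\eta_n})=B_n+o(\tau_n).
\]
If the conditional versions, given $Z$, of the matrices in Assumption~\ref{as:nondeg} have eigenvalues bounded away from zero, then $B_n\asymp\tau_n$ and the right side is $(1+o(1))B_n$.
\end{theorem}

The estimator does not depend on $P_0$, so it is optimal at every reference point that satisfies the assumptions. The proof also gives a feasible interval. For any $\beta>0$, the interval $\hat\chi\pm(N(\hat h;\Qn,\tilde\theta)+\beta\tau_n)$ eventually misses with probability at most $\alpha$ on each side, and its half-length is at most $B_n+\beta\tau_n+o_p(\tau_n)$.

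For $\rho=\eps=0$, formula \eqref{eq:bound} is $u_\alpha/\sqrt n$ times the standard deviation in the bound of \citet{chamberlain}. The theorem also controls the minimax $(1-\alpha)$-quantile of the absolute error, which lies between the values of $R_n$ at levels $\alpha$ and $\alpha/2$. For $\alpha=0.05$ the corresponding values of $B_n$ differ by a factor below $1.2$. They agree up to $o(\tau_n)$ when $\sqrt n\tau_n\to\infty$.

The main obstacle in the lower bound is that moving $Z$ changes the conditioning in \eqref{eq:cmr}. For a general $P_0$, an arbitrarily small displacement can change the conditional moments completely. We pass the instrument through a slightly noisy channel that preserves \eqref{eq:cmr} and does not increase transport costs. After this step, the first-order perturbation supplied by convex duality can be corrected so that \eqref{eq:cmr} holds exactly.

\subsection{The SMM Weighting}
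Up to a constant factor, the profile objective of SMM is $\langle\hat\Psi(\theta),(\hat\Omega+\kappa I)^{-1}\hat\Psi(\theta)\rangle_\cH$. Here $\kappa$ is a ridge parameter and $\langle h,\hat\Omega h\rangle_\cH=E_{\Qn}|\nabla\varphi_{h,\tilde\theta}|^2$. The vector $\hat\Psi(\theta)$ equals $E_{\Qn}[\Psi(\xi;\theta)]$ plus a Laplacian term that vanishes with the entropic regularization. Without that term, one Gauss--Newton step from $\tilde\theta$ gives \eqref{eq:onestep} with
\begin{equation}\label{eq:smm}
\hat h=\argmin\big\{E_{\Qn}|\nabla\varphi_{h,\tilde\theta}|^2+\kappa\|h\|_\cH^2:\ \hat Gh=c\big\}.
\end{equation}
We set $\hat h=0$ if the constraint is infeasible.

\begin{corollary}[SMM]\label{cor:smm}
In the setting of Theorem~\ref{th:main}, let $p=2$, $\eps_n=0$ and $\sqrt n\rho_n\to\infty$. Choose $\kappa=\kappa_n\to0$ with $\rho_n+(n\rho_n^2)^{-1}=o(\kappa_n)$. Then the estimator given by \eqref{eq:onestep} and \eqref{eq:smm} satisfies Theorem~\ref{th:main}(ii) for every $\alpha$ and $c$.
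\end{corollary}

\subsection{Linear IV Regression}
Let $\psi=y-\theta t$, let all coordinates be movable, and take $p=2$ and $\eps=0$. With $\sigma^2(z)=E[\psi^2\mid Z=z]$,
\[
\|\varphi_h\|_2^2=E[\sigma^2h^2],\qquad\|\nabla\varphi_h\|_2^2=E[(1+\theta_0^2)h^2+\sigma^2|\nabla h|^2].
\]
The optimal instrument function thus solves a smoothing problem, with a roughness penalty whose weight is set by $\sqrt n\rho$.

For an explicit case, let $Z$ be uniform on $[0,\pi]$, let $U$ be an independent fair sign, and let $e_0=1$ and $e_j(z)=\sqrt2\cos(jz)$. For an integer $M\ge2$ put
\[
T=M^{-1}e_1(Z)+e_{M^3}(Z)+U,\qquad Y=U,\qquad\cX=[-5,5]^2,
\]
so that $\theta_0=0$. Take $|c|=1$ and $\rho=1/(M\sqrt n)$. Expanding $h$ in the cosine basis gives
\[
\sqrt nB_n=\min\Big\{u_\alpha\Big(\sum_jh_j^2\Big)^{1/2}+\frac1M\Big(\sum_j(1+j^2)h_j^2\Big)^{1/2}:\ \frac{h_1}M+h_{M^3}=1\Big\}.
\]
The constraint forces $h_1\ge M/2$ or $h_{M^3}\ge1/2$. As $M$ grows, each of the two terms alone has a minimum of order $1$, but the minimum of their sum has order $M$. Hence the minimax error is not comparable to the best clean-data error plus the best infinite-sample error. At Chamberlain's instrument $h\propto M^{-1}e_1+e_{M^3}$ the criterion has order $M^2$. The classically optimal instrument can therefore be worse than the robust optimum by an arbitrarily large factor.

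\section{Nonparametric IV Regression}\label{sec:np}
We now take $|Y|\le1$ and impose $E[Y-f(T)\mid Z]=0$ with $f$ in an infinite-dimensional class.

\paragraph{Known first stage}
Let $W=(T,Z)$ have a known law $\mu$ on a product $\cW=\mathcal T\times\mathcal Z$ of compact metric spaces, and let $\mathsf d$ be any metric that induces the product topology. Let $\cF=-\cF$ be a convex set of measurable functions bounded by $1$. The target is $\chi=Lf$, where $L$ is linear and bounded on $\cF$. Call this model $\mathcal P(\mu,\cF)$. Attacks are as in Definition~\ref{def:attack}, on $\cW\times[-1,1]$ with the distance $(\mathsf d(w,w')^p+|y-y'|^p)^{1/p}$.

In finite samples the role of the gradient is played by the seminorm
\[
D_\rho(h)=\sup\big\{E|h(Z)-h(Z')|:\ W\sim\mu,\ W'\sim\mu,\ E[\mathsf d(W,W')^p]\le\rho^p\big\}.
\]
It measures how much $h$ varies along the data distribution itself. Suppose, for instance, that $p=2$, that $\mathcal Z$ is a convex Euclidean set and that $\mathsf d\ge|z-z'|$. Then Taylor's theorem gives $D_\rho(h)\le\rho\|\nabla h\|_2+\rho^2\|\nabla^2h\|_\infty/2$. With $L^2$ and $L^q$ norms taken under $\mu$, define
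\[
B_n^{\mathrm{np}}=\inf_{h\in C(\mathcal Z)}\Big\{\sup_{f\in\cF}\big|Lf-E[f(T)h(Z)]\big|+\frac{\|h\|_2}{\sqrt n}+\rho\|h\|_q+D_\rho(h)+\eps\|h\|_\infty\Big\}.
\]

\begin{theorem}[Linear functionals]\label{th:functional}
Let $1<p<\infty$ and $\alpha=1/4$. For all $\mu,\mathsf d,\cF,L$ as above, all $n\ge1$ and all $\rho,\eps\ge0$,
\[
\frac1{1400}B_n^{\mathrm{np}}\le R_n(\mathcal P(\mu,\cF))\le2^{p+2}B_n^{\mathrm{np}}.
\]
\end{theorem}
The theorem needs no completeness, source or link condition, and no dimension appears in it. The estimator averages $Y\tilde h(W)$ over the observed sample, where $\tilde h$ is a modification of $h$ built from a Kantorovich potential.

\paragraph{Unknown first stage}
Let $T$ and $Z$ take values in the torus $(\R/\mathbb Z)^d$, and let $p=2$. The variables $T$ and $Y$ are movable. Put $\iota=1$ if $Z$ is movable and $\iota=0$ otherwise. Let $(e_j)_{j\in\mathbb Z^d}$ be the real trigonometric basis, and write
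\[
\langle j\rangle=(1+4\pi^2|j|^2)^{1/2},\qquad\|g\|_{H^r}^2=\sum_j\langle j\rangle^{2r}g_j^2.
\]
Let $V_k$ be the span of the $e_j$ with $|j|_\infty\le k$. Given $\Lambda\ge1$, let $b_k$ be the vector of the $e_j$ with $|j|_\infty\le\Lambda k$.

\begin{assumption}[Mild ill-posedness]\label{as:np}
We have $\|f\|_{H^s}\le1$ with $s>1+d/2$, and $Z$ has a density bounded by $\Lambda$. For a given $a\ge0$ and all $k\ge1$,
\[
|E[g(T)b_k(Z)]|\le\Lambda\|g\|_{H^{-a}}\ \ (g\text{ continuous}),\qquad
|E[g(T)b_k(Z)]|\ge\Lambda^{-1}\|g\|_{H^{-a}}\ \ (g\in V_k).
\]
\end{assumption}
This is a sieve form of the standard link condition \citep{chenreiss,chenchristensen}. The first stage is otherwise unknown.

\begin{theorem}[Minimax rate]\label{th:rate}
For $\rho,\eps\in[0,1]$ let
\[
\delta_n=n^{-s/(2s+2a+d)}+\rho^{s/(s+a+\iota)}+\eps^{s/(s+a+d/2)}.
\]
There is a constant $C=C(s,a,d,\Lambda)$ with the following properties.
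\begin{enumerate}
\item[(i)] An estimator $\hat f$ that does not depend on $(\rho,\eps,\iota)$ satisfies $\Pr(\|\hat f-f\|_{L^2}>C\delta_n)\le1/10$ for every law obeying Assumption~\ref{as:np} and every $(\rho,\eps)$-attack.
\item[(ii)] Every estimator satisfies $\Pr(\|\hat f-f\|_{L^2}\ge\delta_n/C)\ge1/4$ for some such law and attack.
\end{enumerate}
\end{theorem}
The first term is the classical rate \citep{hall,chenreiss}. The extra degree of ill-posedness for $\iota=1$ arises because the adversary can move observations with high and low outcomes in opposite directions. A displacement field $v$ then changes $E[Y\mid Z]$ by an amount proportional to the divergence of $v$.

\section{Related Work}\label{sec:related}
Exact minimax results for gross errors go back to \citet{huber} and, in smooth parametric models, to \citet{rieder}. Our criterion and the oscillation term come from that theory, and bounded-influence IV estimators were proposed by \citet{krasker}. For finitely many unconditional moments, \citet{kitamura} obtain optimal estimators on Hellinger neighborhoods of size $n^{-1/2}$.

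The closest result to Theorem~\ref{th:main} is due to \citet{armstrong}. They allow finitely many moment conditions to fail by a vector in a given set of size $n^{-1/2}$, derive efficiency bounds for confidence intervals, and use one-step estimators that balance bias against variance. We follow the same principle, but we face a continuum of moments, an adversary who acts on the realized sample, and budgets of any vanishing size. Our lower bound must also produce the least favorable bias by an admissible attack on a law that satisfies \eqref{eq:cmr} exactly. The duality between optimal linear estimators and hardest two-point problems, which we use in Theorems~\ref{th:main} and~\ref{th:functional}, is due to \citet{donoholiu} and \citet{donoho}; see also \citet{juditsky}.

The gradient norm is the known first-order sensitivity of an expectation over a Wasserstein ball \citep{bartl}. It also determines the weightings of \citet{kremer} and \citet{schennach}. \citet{garcia} prove a Cram\'er--Rao inequality for the expected squared data gradient of an unbiased estimator, and \citet{jaffe} find the Pareto front between this quantity and the variance in parametric models. For $p=2$, the squares of the first two norms in our criterion correspond to their two objectives. Their bounds concern infinitesimal perturbations of sufficiently regular estimators, whereas ours concern the error of all estimators under an actual attack.

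Minimax rates under Wasserstein contamination are known for means, covariances and linear regression \citep{zhu,liu}. \citet{chao} obtain exact risks for location models and for linear prediction with perturbed responses, as well as rates for density estimation. \citet{nietertkuhn} find the exact small-budget constant for least-squares regret at the population level. The combination of transport and replacement was studied by \citet{nietert} and \citet{pittas}, and \citet{rohatgi} give computationally efficient moment estimators under replacement alone. To our knowledge, no earlier work gives the efficiency bound for conditional moment restrictions, or the minimax rate for nonparametric IV regression, under transport attacks.

\section{Conclusion}
Optimal IV regression from corrupted data reduces to a convex problem for the instrument function, in which variance, data gradient and range are weighted by the three sources of error. This confirms the gradient penalty of SMM when transport dominates and gives its replacement in the other regimes.

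Several questions remain. Our exact constant concerns equal-tailed intervals with known, vanishing budgets, and we do not determine the constant for mean squared error. For an unknown nonparametric first stage we treat only the class in Assumption~\ref{as:np}. Attacks on test inputs are a different problem and are not covered.

\appendix
\section{Proofs}\label{app}
The letter $C$ denotes positive constants that do not depend on $n$.

\subsection{Duality Results}
For $a=(a_0,a_1,a_2)\in[0,\infty)^3$ define
\[
N_a(h)=a_0\|\varphi_h\|_{L^2(P_0)}+a_1\|\nabla\varphi_h\|_{L^q(P_0)}+a_2\osc\varphi_h,\qquad K(a)=\inf_{h\in\cH:\,Gh=c}N_a(h).
\]
The function $K$ is finite because $G$ is surjective. It is upper semicontinuous as an infimum of linear functions. It is monotone and positively homogeneous, hence also lower semicontinuous: if $a^{(n)}\to a$ and $\gamma<1$, then eventually $a^{(n)}\ge\gamma a$ coordinatewise.

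It suffices to prove Theorem~\ref{th:main} along a further subsequence of any given subsequence. We may therefore assume that
\begin{equation}\label{eq:a}
\tau_n^{-1}(u_\alpha n^{-1/2},\rho_n,\eps_n)\to a,\qquad\text{so that}\qquad B_n/\tau_n\to K(a).
\end{equation}
Note that this limit has $a_1,a_2\le1$.

\begin{lemma}[Least favorable direction]\label{lem:dual}
For every $a\in[0,\infty)^3$ there exist
\begin{itemize}
\item a vector $\delta\in\R^{d_\theta}$ with $c^T\delta=K(a)$,
\item a function $s$ with $E[s]=0$ and $\|s\|_{L^2(P_0)}\le1$,
\item a vector field $v$ in the movable coordinates with $\|v\|_{L^p(P_0)}\le1$, and
\item probability measures $\nu_+$ and $\nu_-$ on $\Xi$,
\end{itemize}
such that for all $h\in C_b^1$,
\begin{equation}\label{eq:cert}
\delta^TGh+a_0E[s\varphi_h]+a_1E[v\cdot\nabla\varphi_h]+a_2\int\varphi_h\,\dd(\nu_+-\nu_-)=0.
\end{equation}
In particular, $N_a(h)\ge K(a)$ for every $h\in C_b^1$ with $Gh=c$.
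\end{lemma}
\begin{proof}
The map $c'\mapsto\inf\{N_a(h):h\in\cH,\ Gh=c'\}$ is a seminorm on $\R^{d_\theta}$. A subgradient $\delta$ at $c$ satisfies $c^T\delta=K(a)$ and $|\delta^TGh|\le N_a(h)$ on $\cH$.

Let $\bar\Xi$ be the one-point compactification of $\Xi$. For $h\in\cH$ the function $\varphi_h$ vanishes at infinity, so we have a linear map
\[
h\mapsto(\varphi_h,\nabla\varphi_h,\varphi_h,-\varphi_h)\in L^2(P_0)\times L^q(P_0)\times C(\bar\Xi)\times C(\bar\Xi).
\]
On its image, $-\delta^TGh$ is a well-defined linear functional. It is dominated by the sublinear functional $a_0\|F_1\|_2+a_1\|F_2\|_q+a_2\max F_3+a_2\max F_4$. Extend it by the Hahn--Banach theorem. A linear functional on $C(\bar\Xi)$ dominated by the maximum is a probability measure, and $q<\infty$. The Riesz theorems therefore give \eqref{eq:cert} for $h\in\cH$, with $\nu_\pm$ defined on $\bar\Xi$. Since $E[\varphi_h]=0=\varphi_h(\infty)$, we may center $s$ and replace any atom at infinity by the same multiple of $P_0$.

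As a functional of a single component $h_l$, the left side of \eqref{eq:cert} has the form $\int h_l\,\dd\mu_0+\int\nabla h_l\cdot\dd\mu_1$, with finite signed measures $\mu_0$ and $\mu_1$. This tempered distribution annihilates all translates of a Gaussian. Taking Fourier transforms shows that it is zero. Cutoff, mollification and dominated convergence extend \eqref{eq:cert} to $C_b^1$. The last claim follows from \eqref{eq:cert} and H\"older's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main} (Efficiency Bound)}
\subsubsection{Lower bound}
Fix $\gamma\in(0,1)$, put $t=\gamma\tau_n$, and take $(\delta,s,v,\nu_\pm)$ from Lemma~\ref{lem:dual}. We construct members of $\cM_\eta$ with parameters $\theta_\pm=\theta_0\pm t\delta$, together with attacks that make them hard to distinguish. Throughout, $n$ is large.

\paragraph{Step 1: Approximate solutions}
Let $s_n$ be $s\mathbf 1\{|s|\le t^{-1/4}\}$ minus its mean, and let
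\[
v_n=v\,\mathbf 1\{|v|\le t^{-1/2},\ \dist(x,\partial\cX)>t^{1/2}\}.
\]
Then $s_n\to s$ in $L^2(P_0)$, and $v_n\to v$ in $L^1(P_0)$ by Assumption~\ref{as:nondeg}. Moreover $\xi\pm ta_1v_n(\xi)\in\Xi$.

Write $\psi_0=\psi(\cdot;\theta_0)$, $\Sigma=E[\psi_0\psi_0^T]$ and $M=\sup_{x,x'}|\psi_0(x)^T\Sigma^{-1}\psi_0(x')|$. Define a non-negative measure $\nu_0$ on $\Xi$ by
\[
\int F\,\dd\nu_0=\int E\big[(M-\psi_0(x)^T\Sigma^{-1}\psi_0(X))F(X,z)\big]\,(\nu_++\nu_-)(\dd x,\dd z).
\]
Its mass is $2M$, and $\int\varphi_h\,\dd\nu_0=-\int\varphi_h\,\dd(\nu_++\nu_-)$. Hence
\[
\int\varphi_h\,\dd(2\nu_\pm+\nu_0)=\pm\int\varphi_h\,\dd(\nu_+-\nu_-).
\]
With $\pi_n=1-(2+2M)ta_2$, define the probability measures
\begin{equation}\label{eq:Pbar}
\bar P_\pm=\pi_n\,(\mathrm{id}\pm ta_1v_n)_\#\big((1\pm ta_0s_n)P_0\big)+ta_2(2\nu_\pm+\nu_0).
\end{equation}
Both converge weakly to $P_0$.

Suppose that $h$ and its first two derivatives are bounded by a fixed constant. By Taylor's theorem, $E_{\bar P_\pm}[\varphi_{h,\theta_\pm}]$ equals $\pm t$ times the left side of \eqref{eq:cert}, up to an error of at most
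\[
Ct\,E\big[|s_n-s|+|v_n-v|\big]+Ct^2E\big[|v_n|^2+(1+|s_n|)(1+|v_n|)\big].
\]
The truncation levels make this $o(t)$. Thus, uniformly over such $h$,
\begin{equation}\label{eq:approx}
E_{\bar P_\pm}[h(Z)^T\psi(X;\theta_\pm)]=o(t).
\end{equation}

\paragraph{Step 2: A noisy channel for the instrument}
For $b>0$ define $\Pi(z)_j=b^{-1}\tanh(bz_j)$, and let $V$ be independent noise with density $g(w)\propto\exp(-\sqrt{1+|w|^2/b^2})$. Let $\mathsf K$ be the Markov kernel
\[
(x,z)\mapsto(x,\tilde Z),\qquad\tilde Z=\Pi(z)+V.
\]
Fix $b$ so small that $d_{\mathrm{BL}}(\mathsf KP_0,P_0)<\eta/2$.

Put $h_w(z)=g(w-\Pi(z))/g(w)$. The map $\Pi$ is bounded, and $\Pi$ and $\log g$ have bounded first and second derivatives. So $C^{-1}\le h_w\le C$, and the first two derivatives of $h_w$ are bounded uniformly in $w$. Under $\mathsf K\bar P_\pm$, Bayes' formula gives the conditional expectation of $F(X)$ given $\tilde Z=w$ as
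\[
E_w[F]=\frac{E_{\bar P_\pm}[F(X)h_w(Z)]}{E_{\bar P_\pm}[h_w(Z)]}.
\]
This has two consequences. First, \eqref{eq:approx} shows that $\bar\psi(w):=E_w[\psi(\cdot;\theta_\pm)]$ is $o(t)$ uniformly in $w$. Second, $E_w[F]\ge C^{-2}E_{\bar P_\pm}[F(X)]$ for $F\ge0$. By weak convergence and Assumption~\ref{as:nondeg}, the matrices
\[
\Sigma_w=\operatorname{Cov}_w\big(\psi(\cdot;\theta_\pm)\big),\qquad A_w=E_w\big[\dist(\cdot,\partial\cX)(\nabla\psi_0)^T\nabla\psi_0\big]
\]
therefore have eigenvalues bounded away from zero, uniformly in $w$ and in large $n$.

\paragraph{Step 3: Exact solutions}
Suppose first that $a_1>0$. Let $D(x)=\dist(x,\partial\cX)\nabla\psi_0(x)\in\R^{d_x\times m}$. For all $\ell$ in a fixed small ball of $\R^m$ we have $x+D(x)\ell\in\cX$. The map
\[
F_w(\ell)=E_w\big[\psi(X+D(X)\ell;\theta_\pm)\big]
\]
has $F_w(0)=\bar\psi(w)$ and Jacobian $A_w+O(|\ell|+t)$. Hence $\ell\mapsto\ell-A_w^{-1}F_w(\ell)$ is a $\frac12$-contraction of a smaller fixed ball into itself. Its fixed point $\ell(w)$ is a zero of $F_w$, is measurable in $w$, and satisfies $|\ell(w)|\le2|A_w^{-1}\bar\psi(w)|=o(t)$ uniformly. Let $P_\pm$ be the law of $(X+D(X)\ell(\tilde Z),\tilde Z)$.

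If $a_1=0$, we instead let $P_\pm$ have the density
\[
1-\bar\psi(w)^T\Sigma_w^{-1}\big(\psi(x;\theta_\pm)-\bar\psi(w)\big)
\]
with respect to $\mathsf K\bar P_\pm$. This density is $1+o(t)$ uniformly and has conditional mean one. It changes the conditional mean of $\psi$ to $\bar\psi-\Sigma_w\Sigma_w^{-1}\bar\psi=0$.

In both cases $(P_\pm,\theta_\pm)$ satisfies \eqref{eq:cmr} exactly, and $P_\pm\to\mathsf KP_0$ weakly. So $(P_\pm,\theta_\pm)\in\cM_\eta$ for large $n$.

\paragraph{Step 4: The attacks}
Define
\[
Q_\pm=\mathsf K\big[\pi_n(1\pm ta_0s_n)P_0+ta_2(\nu_++\nu_-+\nu_0)\big].
\]
We claim that an admissible attack turns $P_\pm^{\otimes n}$ into a law within $o(1)$ of $Q_\pm^{\otimes n}$ in total variation.

If $a_1=a_2=0$, then $t=O(n^{-1/2})$ and $Q_\pm=\mathsf K\bar P_\pm$. The $\chi^2$-divergence of $P_\pm$ from $Q_\pm$ is $o(1/n)$, so no attack is needed.

Otherwise the adversary draws the latent variables of Steps 1--3 from their conditional law given each observation. It then treats the observations independently as follows.
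\begin{enumerate}
\item It undoes Step 3. If $a_1>0$, this is a move of length $o(t)$. If $a_1=0$, it is a replacement with probability $o(t)$, by maximal coupling.
\item If the point comes from the first component of \eqref{eq:Pbar}, it undoes the displacement $\pm ta_1v_n$ and keeps $V$. The map $\Pi$ acts coordinatewise and is $1$-Lipschitz. So this is a move of length at most $ta_1|v|$ in the movable coordinates.
\item If the point comes from $2\nu_\pm$, it replaces the point with probability $1/2$ by a draw from $\mathsf K\nu_\mp$. The overall probability of this replacement is $ta_2$.
\end{enumerate}
The resulting point has law $Q_\pm$. It remains to check the budgets.

If $a_1=0$ there are no moves. If $a_1>0$, then $ta_1/\rho_n\to\gamma<1$. For $p<\infty$, the values of $|v|^p$ at the latent points of the first component, taken as zero for the other points, are uniformly integrable with mean at most $1+o(1)$. By the weak law of large numbers and Minkowski's inequality, the transport budget holds with probability tending to one. For $p=\infty$ it holds almost surely for large $n$.

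If $a_2=0$, then $a_1>0$ and there are no replacements. If $a_2>0$, then $n\eps_n\to\infty$ and each point is replaced with probability $(\gamma+o(1))\eps_n$. So the replacement budget also holds with probability tending to one. The adversary abstains whenever a budget would be exceeded, which proves the claim.

\paragraph{Step 5: Testing}
The laws $Q_\pm$ are the images of $(1\pm ta_0s_n)P_0$ under a common Markov kernel. If $a_0=0$ they coincide. If $a_0>0$, then $\sqrt n\,ta_0\to\gamma u_\alpha$. The log-likelihood ratio between the $n$-fold products of $(1\pm ta_0s_n)P_0$ is then asymptotically $\mathcal N(\pm\sigma^2/2,\sigma^2)$, with $\sigma=2\gamma u_\alpha\|s\|_2$. In either case, the Neyman--Pearson lemma and Step 4 give
\[
\Pr\nolimits_+(\hat\chi\le c^T\theta_0)+\Pr\nolimits_-(\hat\chi>c^T\theta_0)\ge2\Phi(-\gamma u_\alpha)-o(1)>2\alpha,
\]
uniformly over estimators $\hat\chi$. One of the two probabilities exceeds $\alpha$. Since $c^T\theta_\pm=c^T\theta_0\pm tK(a)$, we obtain $R_n(\cM_\eta)\ge\gamma\tau_nK(a)$ for large $n$. Letting $\gamma\uparrow1$ and using \eqref{eq:a} proves (i). \qed

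\subsubsection{Upper bound}
Take any sequence $(P_n,\theta_n)\in\cM_{\eta_n}$ and any sequence of attacks. It suffices to show that for every $\beta>0$ and each sign,
\begin{equation}\label{eq:goal}
\limsup_n\Pr\big(\pm(\hat\chi-c^T\theta_n)>B_n+\beta\tau_n\big)<\alpha.
\end{equation}
We write $\tau=\tau_n$, $\lambda=\lambda_n$ and $G_n=G(P_n,\theta_n)$. The Gaussian feature map has bounded derivatives of every order. Hence $\varphi_{h,\theta}(\xi)$ and its first two derivatives in $(\xi,\theta)$ are bounded by $C\|h\|_\cH$.

\paragraph{Step 1: The pilot}
Let $F$ be a Hilbert-valued function on $\Xi$ that is bounded by $C$ and $C$-Lipschitz. The attack changes its empirical mean by $O(\rho+\eps)$, so
\[
\|E_{\Qn}F-E_{P_n}F\|=O_p(\tau),\qquad\|E_{P_n}F-E F\|=O(\eta_n).
\]
Put $\hat\Psi(\theta)=E_{\Qn}[\Psi(\xi;\theta)]$. By Lipschitz continuity in $\theta$ and compactness, $\hat\Psi$ converges uniformly in probability to $E[\Psi(\xi;\cdot)]$. The only zero of this limit is $\theta_0$, so $\tilde\theta\to\theta_0$ in probability. The Jacobian of $\hat\Psi$ at $\theta_n$ converges to the injective map $G^*$. With probability tending to one, it follows that
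\[
|\tilde\theta-\theta_n|\le C\|\hat\Psi(\tilde\theta)-\hat\Psi(\theta_n)\|_\cH\le2C\|\hat\Psi(\theta_n)\|_\cH=O_p(\tau).
\]

\paragraph{Step 2: Stability of the instrument function}
Let $r=1/\max(2,q)$. We claim that, uniformly over $\|h\|_\cH\le1$, each of
\begin{equation}\label{eq:four}
\|\varphi_{h,\theta}\|_{L^2(P)},\qquad\|\nabla\varphi_{h,\theta}\|_{L^q(P)},\qquad\osc\varphi_{h,\theta},\qquad G(P,\theta)h
\end{equation}
changes by $O_p(\tau^r)$ when $(P_n,\theta_n)$ is replaced by $(\Qn,\tilde\theta)$ or by $(\Pn,\theta_n)$.

Changing $\theta$ costs $O_p(\tau)$, and the last quantity is covered by Step 1. The functions $\varphi_{h,\theta_n}^2$ and $|\nabla\varphi_{h,\theta_n}|^q$ are uniformly bounded and Lipschitz. Their means under $\Qn$ and $\Pn$ therefore differ by $O(\tau)$. To compare $\Pn$ with $P_n$ we use the inequality of \citet{maurer}: for an $L$-Lipschitz function $\phi$ on Euclidean space and independent fair signs,
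\[
E\sup_F\sum_i\sigma_i\phi(F(\xi_i))\le\sqrt2L\,E\sup_F\sum_{i,j}\sigma_{ij}F_j(\xi_i).
\]
Here each coordinate $F_j(\xi)$ is a linear functional of $h$ with norm at most $C$, so the right side is $O(\sqrt n)$. Symmetrization gives a uniform deviation of $O_p(n^{-1/2})$. Taking square roots and $q$-th roots proves the claim.

Let $\hat J$ be the objective in \eqref{eq:hhat}. Let $J_n$ be the same objective at $(P_n,\theta_n)$, and let $h_n$ be its minimizer, which is deterministic. Both objectives equal $|c|/\lambda$ at zero, so $\|\hat h\|_\cH$ and $\|h_n\|_\cH$ are at most $C/\lambda$. Strong convexity gives
\[
\lambda\|\hat h-h_n\|_\cH^2\le J_n(\hat h)-J_n(h_n)\le2\sup_{\|h\|_\cH\le C/\lambda}|\hat J(h)-J_n(h)|=O_p(\tau^r/\lambda^2).
\]
Since $1/\lambda$ is logarithmic in $1/\tau$, we obtain $\|\hat h-h_n\|_\cH=o_p(1)$. In particular, with $N_n=N(h_n;P_n,\theta_n)$,
\begin{equation}\label{eq:Nhat}
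N(\hat h;\Qn,\tilde\theta)=N_n+o_p(\tau).
\end{equation}

\paragraph{Step 3: The value of the criterion}
Fix $h\in\cH$ with $Gh=c$. Since $G_n\to G$ in operator norm, the functions $h_n'=h+G_n^*(G_nG_n^*)^{-1}(c-G_nh)$ converge to $h$ and satisfy $G_nh_n'=c$. Weak convergence of $P_n$ gives $J_n(h_n')\to N_a(h)$. Hence $\limsup J_n(h_n)\le K(a)$. Therefore $|G_nh_n-c|=O(\lambda)$, and together with Step 2,
\begin{equation}\label{eq:value}
N_n\le B_n+o(\tau),\qquad\hat G\hat h-c=o_p(1).
\end{equation}

\paragraph{Step 4: The error}
Let $\varphi_n=\varphi_{h_n,\theta_n}$. A Taylor expansion in $\theta$ and the previous steps give
\begin{align}
\hat\chi-c^T\theta_n&=(c-\hat G\hat h)^T(\tilde\theta-\theta_n)-\langle\hat h,\hat\Psi(\theta_n)\rangle_\cH+O_p(\tau^2\|\hat h\|_\cH)\label{eq:expand}\\
&=-E_{\Qn}[\varphi_n]+o_p(\tau).\nonumber
\end{align}
For any $h$, the gradient of $\varphi=\varphi_{h,\theta_n}$ is bounded and Lipschitz. Its first-order Taylor remainder is thus at most $C\|h\|_\cH|\xi'-\xi|^{\min(p,2)}$. By H\"older's inequality, every attack satisfies
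\begin{equation}\label{eq:attack}
|E_{\Qn}[\varphi]-E_{\Pn}[\varphi]|\le\rho\|\nabla\varphi\|_{L^q(\Pn)}+\eps\osc\varphi+C\|h\|_\cH\,\rho^{\min(p,2)}.
\end{equation}
Apply this to $h_n$, use Step 2, and write $\sigma_n=\|\varphi_n\|_{L^2(P_n)}$. We obtain
\[
\pm(\hat\chi-c^T\theta_n)\le N_n+\Big(\mp E_{\Pn}[\varphi_n]-\frac{u_\alpha\sigma_n}{\sqrt n}\Big)+o_p(\tau).
\]
It remains to bound the probability that the bracket exceeds $\beta\tau/2$. Note that $E_{P_n}[\varphi_n]=0$. If $\sigma_n\le n^{-1/4}$, the probability is $o(1)$ by Chebyshev's inequality. If $\sigma_n>n^{-1/4}$, the Berry--Esseen error is at most $C\|\varphi_n\|_\infty/(\sigma_n\sqrt n)=O(n^{-1/4}\log n)$. Moreover $\sigma_n/\sqrt n\le C\tau$ by \eqref{eq:value}. The probability is therefore at most $\Phi(-u_\alpha-\beta/(2C))+o(1)$.

Together with \eqref{eq:value}, this proves \eqref{eq:goal} and hence (ii). Together with \eqref{eq:Nhat}, it proves the claim about the feasible interval.

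\paragraph{Remaining claims}
A diagonal argument in (i) gives the statement for slowly vanishing $\eta_n$. Any fixed feasible $h$ shows that $B_n=O(\tau_n)$. Under the conditional eigenvalue bounds,
\[
E|h(Z)|\le C\|\varphi_h\|_2\le C\osc\varphi_h.
\]
Since $\nabla\psi_0$ is bounded, we also have $E[\,|\nabla\psi_0(X)h(Z)|\mid Z]\ge|h(Z)|/C$, and hence $E|h(Z)|\le C\|\nabla\varphi_h\|_q$. Every feasible $h$ has $|c|\le CE|h(Z)|$, so $B_n\ge\tau_n/C$. \qed

\paragraph{Proof of Corollary~\ref{cor:smm}}
Here $a=(0,1,0)$ and $\tau\sim\rho$. The comparison in Step 3, with $\hat G$ in place of $G_n$, shows that the value of \eqref{eq:smm} is at most $K(a)^2+o_p(1)$. Thus $\|\hat h\|_\cH=O_p(\kappa^{-1/2})$. The claim about \eqref{eq:four} then gives
\[
\|\nabla\varphi_{\hat h,\theta_n}\|_{L^2(\Pn)}\le K(a)+o_p(1)+O_p\big(\sqrt{\rho/\kappa}\big).
\]
Also $|E_{\Pn}[\varphi_{\hat h,\theta_n}]|\le\|\hat h\|_\cH\,O_p(n^{-1/2})$. Since $\hat G\hat h=c$ with probability tending to one, \eqref{eq:expand} and \eqref{eq:attack} yield
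\[
|\hat\chi-c^T\theta_n|\le\rho(K(a)+o_p(1))+O_p\big(\kappa^{-1/2}(n^{-1/2}+\rho^2)\big)=B_n+o_p(\rho).
\]
This implies \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{th:functional} (Linear Functionals)}
We regard functions of $z$ as functions of $w=(t,z)$. We use Kantorovich duality in the following form \citep[Theorem~5.10]{villani}. For a continuous function $\Gamma$ on $\cW^2$, the maximum of $\int\Gamma\,\dd\pi$ over couplings $\pi$ of $(\mu,\mu)$ equals the minimum of $\int(\zeta_1+\zeta_2)\,\dd\mu$ over continuous functions with $\zeta_1(w)+\zeta_2(w')\ge\Gamma(w,w')$.

\begin{lemma}[Stable modification]\label{lem:ext}
Let $h\in C(\mathcal Z)$, $\rho>0$ and $D=D_\rho(h)$. There are continuous functions $\tilde h$ and $\zeta\ge0$ on $\cW$ with $\|\tilde h\|_\infty\le\|h\|_\infty$ and $\int\zeta\,\dd\mu\le D/2$, such that for all $w,w'$,
\[
|\tilde h(w')-h(w)|\le\zeta(w)+2^{p-1}D\rho^{-p}\mathsf d(w,w')^p.
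\]
\end{lemma}
\begin{proof}
Mixing a coupling $\pi$ of $(\mu,\mu)$ with the diagonal coupling shows that
\begin{equation}\label{eq:mix}
\int|h(w)-h(w')|\,\dd\pi\le D\max\Big(1,\rho^{-p}\int\mathsf d^p\,\dd\pi\Big).
\end{equation}
Let $\Gamma=(|h(w)-h(w')|-D\rho^{-p}\mathsf d^p)_+$. Given any coupling, symmetrize it and restrict it to $\{\Gamma>0\}$. The restriction has two equal marginals, both at most $\mu$, so it can be completed to a coupling on the diagonal. Applying \eqref{eq:mix} to the completion shows that the original coupling has $\int\Gamma\,\dd\pi\le D$.

By duality and the symmetry of $\Gamma$, the function $\zeta=(\zeta_1+\zeta_2)/2$ satisfies $\zeta(w)+\zeta(w')\ge\Gamma(w,w')$ and $\int\zeta\,\dd\mu\le D/2$. Taking $w=w'$ shows that $\zeta\ge0$. Define
\[
h^\circ(w')=\min_{w''}\big\{h(w'')+\zeta(w'')+2^{p-1}D\rho^{-p}\mathsf d(w'',w')^p\big\}.
\]
The choice $w''=w$ gives the required upper bound on $h^\circ(w')-h(w)$. The lower bound follows from
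\[
h(w'')+\zeta(w'')\ge h(w)-\zeta(w)-D\rho^{-p}\mathsf d(w,w'')^p
\]
and $\mathsf d(w,w'')^p\le2^{p-1}(\mathsf d(w,w')^p+\mathsf d(w'',w')^p)$. Finally, let $\tilde h$ be $h^\circ$ clipped to $[-\|h\|_\infty,\|h\|_\infty]$. Clipping does not increase the distance to $h(w)$.
\end{proof}

\paragraph{Upper bound}
Let $\hat\chi=E_{\Qn}[Y\tilde h(W)]$, with $\tilde h=h$ if $\rho=0$. For a moved point,
\[
|Y'\tilde h(W')-Yh(Z)|\le|\tilde h(W')-h(Z)|+|Y'-Y|\,|h(Z)|.
\]
We have $E[Yh(Z)]=E[f(T)h(Z)]$. Lemma~\ref{lem:ext} and H\"older's inequality therefore give, for every attack,
\[
E|\hat\chi-Lf|\le|Lf-E[f(T)h(Z)]|+\frac{\|h\|_2}{\sqrt n}+\rho\|h\|_q+\big(\tfrac12+2^{p-1}\big)D_\rho(h)+2\eps\|h\|_\infty.
\]
All coefficients are at most $2^p$. Markov's inequality and the infimum over $h$ give $R_n\le2^{p+2}B_n^{\mathrm{np}}$.

\paragraph{Lower bound}
Define the following symmetric convex sets of functions on $\cW$:
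\begin{align*}
\cG_1&=\{g:|g|\le1,\ \|g\|_2\le n^{-1/2}\},\\
\cG_2&=\{g:|g|\le1,\ \|g\|_p\le\rho\},\\
\cG_3&=\{g:|g|\le1,\ \|g\|_1\le\eps\},\\
\cG_4&=\Big\{g:g\mu=\pi_1-\pi_2\text{ for a measure $\pi\ge0$ with marginals }\pi_1,\pi_2\le\mu\text{ and }\int\mathsf d^p\,\dd\pi\le\rho^p\Big\}.
\end{align*}
The members of $\cG_4$ are also bounded by $1$. Let $\cG\subset L^2(\mu_Z)$ consist of all functions $g_0+E[g_1+g_2+g_3+g_4\mid Z]$ with $\|g_0\|_2\le n^{-1/2}$ and $g_j\in\cG_j$. Put $Af=E[f(T)\mid Z]$ and
\[
\omega=\sup\{Lf:\ f\in\cF,\ Af\in\cG\}.
\]

\begin{lemma}\label{lem:mod}
$B_n^{\mathrm{np}}\le7\omega$.
\end{lemma}
\begin{proof}
The function $u\mapsto\sup\{Lf:f\in\cF,\ Af-u\in\cG\}$ on $L^2(\mu_Z)$ is concave and bounded above. It is non-negative near zero, so it has a supergradient $h$ at zero. Taking $u=Af-g$ shows that $Lf-E[hAf]+E[hg]\le\omega$ for all $f\in\cF$ and $g\in\cG$. By symmetry,
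\begin{equation}\label{eq:super}
\sup_{f\in\cF}|Lf-E[hAf]|\le\omega,\qquad\sup_{g\in\cG_j}E[gh]\le\omega\quad(j=1,\dots,4).
\end{equation}
Fix $\omega'>\omega$, let $\beta=\max(1/n,\rho^p,\eps)$, and let $\bar h$ be $h$ clipped at the level $H=\omega'/\beta$. Then $\eps\|\bar h\|_\infty\le\omega'$. We bound the other four terms of the criterion at $\bar h$.

Every $g$ with $|g|\le1$ and $\|g\|_1\le\beta$ lies in one of $\cG_1,\cG_2,\cG_3$. Let $g^*=\operatorname{sign}(h)\mathbf 1\{|h|>H\}$. If $\|g^*\|_1>\beta$, then $g=\beta g^*/\|g^*\|_1$ would have $E[gh]\ge\omega'$, contradicting \eqref{eq:super}. Hence $\|g^*\|_1\le\beta$, and $\|h-\bar h\|_1\le E[g^*h]\le\omega$. Since $|Af|\le1$, the bias term of $\bar h$ is at most $2\omega$.

Suppose that $\rho\|\bar h\|_q>\omega'$, and let $g=\rho\operatorname{sign}(h)(|\bar h|/\|\bar h\|_q)^{q-1}$. Then $\|g\|_p=\rho$ and $|g|\le\rho(\rho/\beta)^{q-1}\le1$, because $\beta\ge\rho^p$ and $(p-1)(q-1)=1$. So $g\in\cG_2$, while $E[gh]\ge\rho\|\bar h\|_q>\omega$. This contradicts \eqref{eq:super}, and thus $\rho\|\bar h\|_q\le\omega'$. The same argument with $\cG_1$ gives $\|\bar h\|_2/\sqrt n\le\omega'$.

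Finally, take a coupling from the definition of $D_\rho$, symmetrize it, and restrict it to $\{h(w)>h(w')\}$. This produces $g\in\cG_4$ with $E[gh]=\frac12E|h(Z)-h(Z')|$. Hence $D_\rho(\bar h)\le D_\rho(h)\le2\omega$.

The five terms sum to at most $7\omega'$. Approximate $\bar h$ in $L^1$ by continuous functions bounded by $H$. Since $D_\rho(\cdot)\le2\|\cdot\|_1$, the bounds persist in the limit. Now let $\omega'\downarrow\omega$.
\end{proof}

Take $f\in\cF$ with $Af=g_0+E[g_1+\dots+g_4\mid Z]\in\cG$. Then $|g_0|\le5$. Put $c_0=1/100$. Define $P_1$ by letting $W\sim\mu$ and
\[
Y=S/2+c_0g_2(W),\qquad S\in\{-1,1\},\qquad E[S\mid W]=2c_0(g_0+g_1+g_3+g_4).
\]
This law belongs to the model, with structural function $c_0f$. Under the null law, $W\sim\mu$ and $Y=\pm1/2$ with a fair sign independent of $W$. Its structural function is zero.

We attack each observation from $P_1$ independently. First subtract $c_0g_2(W)$ from $Y$. On the event $\{S=\pm1\}$, the sub-probability law of $W$ is
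\[
\big(\tfrac12\pm c_0(g_0+g_1+g_3+g_4)\big)\mu\ge0.4\,\mu.
\]
Let $\pi$ be the measure that represents $g_4$. Move mass according to $c_0\pi$ on $\{S=1\}$, and according to its transpose on $\{S=-1\}$. This removes $g_4$ from the display. Then remove $g_3$ by flipping the sign of $Y$ on mass $c_0|g_3|\mu$, which counts as replacement.

The expected $p$-th power of the displacement is at most $3c_0\rho^p$, and the replacement probability is at most $c_0\eps$. By Markov's inequality, a budget is exceeded with probability at most $4c_0$, and in that case the adversary abstains. Without abstention, the $\chi^2$-divergence of one attacked observation from the null is $4c_0^2\|g_0+g_1\|_2^2\le16c_0^2/n$. The observed sample is therefore within
\[
4c_0+\tfrac12(e^{16c_0^2}-1)^{1/2}<0.1
\]
of an unattacked null sample in total variation. No test between them has both error probabilities at most $1/4$, so $R_n\ge c_0Lf/2$. Taking the supremum over $f$ and applying Lemma~\ref{lem:mod} gives $R_n\ge\omega/200\ge B_n^{\mathrm{np}}/1400$. \qed

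\subsection{Proof of Theorem~\ref{th:rate} (Minimax Rate)}
The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $(s,a,d,\Lambda)$. Let $\cF_s$ be the unit ball of $H^s$. Its members are uniformly bounded and uniformly Lipschitz.

\paragraph{Upper bound}
For $k=1,2,4,\dots$, let $\hat f_k$ minimize $|E_{\Qn}[(Y-g(T))b_k(Z)]|$ over $g\in\cF_s\cap V_k$, and put
\[
\Delta_k=\sup_{g\in\cF_s}\big|(E_{\Qn}-E)[(Y-g(T))b_k(Z)]\big|.
\]
Let $f_k$ be the projection of $f$ onto $V_k$. Comparing $\hat f_k$ with $f_k$ gives
\[
|E[(\hat f_k-f_k)(T)b_k(Z)]|\le2|E[(f-f_k)(T)b_k(Z)]|+2\Delta_k\lesssim k^{-s-a}+\Delta_k.
\]
By Assumption~\ref{as:np},
\begin{equation}\label{eq:sieve}
\|\hat f_k-f\|_{L^2}\lesssim k^{-s}+k^a\Delta_k.
\end{equation}
The final estimator will lie in $\cF_s$, so we may assume $\delta_n\le1$. Let $k_*$ be the largest power of two with $k_*^{-s}\ge\delta_n$. Then $n\ge k_*^{2s+2a+d}$, and for $k\le k_*$,
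\begin{equation}\label{eq:kstar}
\rho k^\iota\le k^{-s-a},\qquad\eps k^{d/2}\le k^{-s-a}.
\end{equation}

Let $\Delta_k^0$ be $\Delta_k$ with $\Pn$ in place of $\Qn$. Expanding $g$ in the basis and applying the Cauchy--Schwarz inequality gives
\[
E[(\Delta_k^0)^2]\lesssim\Big(1+\sum_j\langle j\rangle^{-2s}\Big)\frac{k^d}n\lesssim k^{-2s-2a}(k/k_*)^{2s+2a+d}.
\]
Next consider the matrices $E_{\Pn}[b_kb_k^T]$ and $k^{-2}\sum_{l=1}^dE_{\Pn}[\partial_lb_k\,\partial_lb_k^T]$. Their means have operator norm $\lesssim1$, because the density of $Z$ is bounded. Their expected squared Frobenius deviations are $\lesssim k^{2d}/n\le(k/k_*)^{2d}$.

Apply Markov's inequality and sum the geometric series over $k\le k_*$. With probability at least $9/10$, the following hold for all these $k$ and all $h=u^Tb_k$ with $|u|=1$:
\[
\Delta_k^0\lesssim k^{-s-a},\qquad\|h\|_{L^2(\Pn)}\lesssim1,\qquad\|\nabla h\|_{L^2(\Pn)}\lesssim k.
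\]
Such $h$ also satisfy $\|h\|_\infty\lesssim k^{d/2}$ and $\|\nabla^2h\|_\infty\lesssim k^{2+d/2}$. A move changes $(Y-g(T))h(Z)$ by at most a constant times $|\xi'-\xi|\,|h(Z)|+|h(Z')-h(Z)|$. Taylor's theorem and the Cauchy--Schwarz inequality therefore give
\[
\Delta_k-\Delta_k^0\lesssim\rho+\iota\big(\rho k+\rho^2k^{2+d/2}\big)+\eps k^{d/2}\lesssim k^{-s-a},
\]
where we used \eqref{eq:kstar} and $s>d/2$. By \eqref{eq:sieve}, on this event $\|\hat f_k-f\|_{L^2}\le C_1k^{-s}$ for all $k\le k_*$, with $C_1=C_1(s,a,d,\Lambda)$.

We select $k$ in the manner of \citet{lepski}. Let $\hat k\le n$ be the largest power of two for which the set
\[
\{g\in\cF_s:\ \|g-\hat f_k\|_{L^2}\le C_1k^{-s}\text{ for all }k\le\hat k\}
\]
is non-empty. Let $\hat f$ be an element of this set, or zero if no such $\hat k$ exists. On the event above we have $\hat k\ge k_*$, and so $\|\hat f-f\|_{L^2}\le2C_1k_*^{-s}\lesssim\delta_n$. The construction does not involve $(\rho,\eps,\iota)$.

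\paragraph{Lower bound}
Let $Z$ be uniform and $T=Z+V$. Here $V$ is independent of $(Y,Z)$, and its law has Fourier coefficients $\langle j\rangle^{-a}$. This law is the periodized Bessel kernel if $a>0$, and the point mass at zero if $a=0$. The operator $Af=E[f(T)\mid Z]$ satisfies $Ae_j=\langle j\rangle^{-a}e_j$, so the first stage obeys Assumption~\ref{as:np}. For $|Af|\le1/4$, let $P_f$ be the law with $Y\in\{\pm1/2\}$ and $E[Y\mid Z]=Af$. We call the law with $f=0$ the null. It suffices to treat the three terms of $\delta_n$ separately. Below, $c_0$ is a sufficiently small constant.

\emph{Sampling.} This is the standard argument \citep{chenreiss}. Let $k$ be the integer part of a large constant multiple of $n^{1/(2s+2a+d)}$, and consider the functions $c_0k^{-s-d/2}\sum_{k<|j|_\infty\le2k}\pm e_j\in\cF_s$. The Varshamov--Gilbert bound gives a subfamily with log-cardinality $\gtrsim k^d$ and pairwise distances $\gtrsim c_0k^{-s}$. The Kullback--Leibler divergences between the $n$-fold products are $\lesssim c_0^2nk^{-2s-2a}\lesssim c_0^2k^d$. Fano's inequality gives the first term.

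\emph{Transport.} For $\rho>0$ let $k=\lceil\rho^{-1/(s+a+\iota)}\rceil$ and $f(t)=c_0k^{-s}\cos(2\pi kt_1)$. Then $Af(z)=b\cos(2\pi kz_1)$ with $b\le c_0k^{-s-a}$.

If $\iota=0$, let $Y=S/2+Af(Z)$ with an independent fair sign $S$. Subtracting $Af(Z)$ from $Y$ is a move of length at most $\rho$, and it produces the null.

If $\iota=1$, use $P_f$. Given $Y=\pm1/2$, the coordinate $Z_1$ has density $1\pm2b\cos(2\pi kz_1)$. Its distribution function
\[
z_1\mapsto z_1\pm\frac b{\pi k}\sin(2\pi kz_1)
\]
makes it uniform. Apply this map and shift $T_1$ by the same amount. The move has length at most $b/k\le\rho$, and it again produces the null.

In both cases $f$ cannot be distinguished from zero, and $\|f\|_{L^2}\asymp\rho^{s/(s+a+\iota)}$.

\emph{Replacement.} For $\eps>0$ let $k=\lceil\eps^{-1/(s+a+d/2)}\rceil$. Let $F_k$ be the product Fej\'er kernel, whose Fourier coefficients are $\prod_l(1-|j_l|/k)_+$. It has $\|F_k\|_1=1$, $\|F_k\|_2\asymp k^{d/2}$ and $\|F_k\|_\infty=k^d$. Define $f$ by
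\[
Af(z)=c_0k^{-s-a-d/2}F_k(z)\cos(4\pi kz_1).
\]
All frequencies of this function have size $\asymp k$. Hence $f\in\cF_s$ and $\|f\|_{L^2}\asymp c_0k^{-s}$, while $\|Af\|_\infty\le c_0$ and $\|Af\|_1\le c_0\eps$. Replacing each observation from $P_f$ with probability $\|Af\|_1$, according to a maximal coupling, produces the null. By Markov's inequality this exceeds the budget with probability at most $c_0$, in which case the adversary abstains. Every estimator therefore errs by at least $\|f\|_{L^2}/2$ with probability at least $(1-c_0)/2$ under one of the two laws. This gives the third term. \qed

\end{document}
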